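# Hard Box Embeddings Can Be Exponentially More Compact than Vectors, but No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Box and order embeddings often reconstruct directed graphs better than vectors with the same small number of parameters. We determine how large this advantage can be when a graph must be recovered exactly by thresholding an energy. For every sufficiently large $d$, we construct a transitively closed DAG which has a $d$-dimensional probabilistic box embedding, while every inner-product, bilinear or complex embedding of it needs $2^{\Omega(d)}$ dimensions. Conversely, vectors of dimension $2\cdot 6^d$ reproduce every graph represented by $d$-dimensional hard (zero-temperature) boxes, whatever its size. The worst-case gap is therefore $2^{\Theta(d)}$, and we prove the same for order embeddings. For probabilistic order embeddings we place the gap between $2^{\Omega(\sqrt d)}$ and $2^{d+1}$. The lower bound for boxes persists under smoothing. By contrast, the boxicity construction of Boratko et al. never saves more than a factor of two in dimension.

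## 1 Introduction

A region-based embedding assigns each node of a directed graph a cone [12, 16] or a box [17], and predicts an edge when one region nearly contains another. Boratko et al. [4] compared these models with vectors. In their experiments the geometric models led in low dimensions, and vectors closed much of the gap as the dimension grew. They also proved that boxes can represent any DAG, by adding one dimension to a representation of the underlying undirected graph by intersecting boxes.

Their work raises three questions. First, *is there a graph on which boxes are provably far more compact than vectors?* Second, *how many dimensions are always enough for vectors to catch up, and does this depend on the number of nodes?* Third, *does their universal construction capture whatever advantage boxes have?*

We answer all three for exact reconstruction. The advantage can be exponential. For hard boxes it is never more than exponential, regardless of the number of nodes. The universal construction captures almost none of it, because it uses only whether boxes meet and which one is larger, and not how much they overlap.

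Our results are the following.

**Construction (§3).** We define an explicit transitively closed DAG $G_\ell$ on $n=2^{\Theta(\ell^3)}$ nodes, by comparing an inner product with a Manhattan distance.

**Upper Bounds (§4.1).** We prove that

- Vectors simulate $d$-dimensional hard boxes, order embeddings and probabilistic order embeddings in $2^{O(d)}$ dimensions (Theorem 1)
- Vectors simulate the $d$-dimensional output of the construction in [4] in $2d$ dimensions (Proposition 1)

**Lower Bounds (§4.2, §4.3).** For all sufficiently large $\ell$, we prove that

- $G_\ell$ has a box embedding in $3\ell+3$ dimensions, an order embedding in $5\ell+4$, and a probabilistic order embedding in $O(\ell^2)$ (Theorem 2)
- Vectors need more than $e^{\ell/2000}$ dimensions for $G_\ell$ (Theorem 3)
- The box embedding takes only $O(\log n)$ bits per box (Proposition 2)

The results are asymptotic, and we have not optimized the constants.

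## 2 Background: Embedding Directed Graphs

All graphs are finite and have no self-loops. A model assigns parameters to the nodes and an energy $\mathrm E(i,j)$ to each ordered pair. It *represents* $G$ if there is a threshold $\tau$ such that, for all $i\ne j$, the pair $(i,j)$ is an edge exactly when $\mathrm E(i,j)<\tau$. By lowering $\tau$ slightly we may always assume that no pair has energy exactly $\tau$. We write $[N]=\{1,\dots,N\}$ and $z_+=\max(z,0)$.

### 2.1 Vectors

The *vector dimension* $\operatorname{vdim}(G)$ is the least $r$ for which there are $u_i,v_j\in\mathbb R^r$ with $\langle u_i,v_j\rangle>0$ on edges and $\langle u_i,v_j\rangle<0$ on non-edges with $i\neq j$. This is the sign-rank of the adjacency matrix with its diagonal ignored.

The SIM, BILINEAR and COMPLEX models of [4] each threshold a bilinear form. If one of them represents $G$ with $p$ real parameters per node, then $\operatorname{vdim}(G)\le p+1$. Conversely, SIM represents $G$ with $2\operatorname{vdim}(G)$ parameters per node. Bounds on $\operatorname{vdim}$ thus describe the best of the three models.

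### 2.2 Order Embeddings

Order embeddings [16] and probabilistic order embeddings [12] assign each node a point $\phi(i)\in\mathbb R^d$. Their energies are

$$\mathrm E_{\mathrm{OE}}(i,j)=\sum_{k=1}^d\big(\phi(i)_k-\phi(j)_k\big)_+^2,\qquad \mathrm E_{\mathrm{POE}}(i,j)=\sum_{k=1}^d\big(\phi(i)_k-\phi(j)_k\big)_+ .$$

### 2.3 Probabilistic Box Embeddings

A box embedding [17] assigns each node a box $\mathrm{Box}(i)=\prod_{k=1}^d[\phi(i)_k^-,\phi(i)_k^+]$ of positive volume, and sets

$$P(i\mid j)=\frac{\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))}{\mathrm{Vol}(\mathrm{Box}(j))},\qquad \mathrm E_{\mathrm{Box}}(i,j)=-\log P(i\mid j)\in[0,\infty].$$

We call these *hard* boxes. They are the setting of the theory in [4]. Gumbel boxes [7] and T-BOX [4] replace each minimum and maximum in the volume formula by a LogSumExp, and tend to hard boxes as the temperatures tend to zero.

## 3 A DAG That Is Hard for Vectors

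Fix an integer $\ell\ge3$, and put

$$N=4^\ell,\qquad M=2^{6\ell},\qquad Q=M^\ell,\qquad A=\Big\{\sum_{h=1}^{6\ell}\pm2^{-h}\Big\}.$$

The set $A$ consists of $M$ points of $(-1,1)$, symmetric about zero and equally spaced with gap $2/M$. The graph $G_\ell$ has two kinds of nodes.

- A *source* is a triple $(a,s,x)$ with $a\in A^{2\ell}$, $s\in[0,1)$ and $x\in[N]^\ell$.
- A *sink* is a triple $(b,t,y)$ with $b\in[-1,1)^{2\ell}$, $t\in[0,1)$ and $y\in[N]^\ell$.

In both cases $s$, $t$ and the entries of $b$ range over the multiples of $1/Q$. Define

$$X_k=\frac{x_k}{\ell N},\qquad Y_k=\frac{y_k+2^{-k}}{\ell N},\qquad z_k=X_k-Y_k,\qquad D(x,y)=\sum_{k=1}^\ell|z_k|\le1 .$$

There is an edge from the source $i=(a,s,x)$ to the sink $j=(b,t,y)$ exactly when

$$S(i,j):=s+t+a\cdot b-D(x,y)>0. \tag{1}$$

There are no other edges. Thus $G_\ell$ is a transitively closed DAG with $n=2^{\Theta(\ell^3)}$ nodes.

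### 3.1 Creases

The boundary $S=0$ bends wherever some $z_k$ changes sign. If $x_k=y_k$ for $m$ values of $k$, then $2^m$ smooth pieces of the boundary pass close by, and we say that $(x,y)$ lies on an $m$-fold *crease*. The shifts $2^{-k}$ keep these pieces slightly apart. A box creates a bend with a single dimension. We will show that a low-rank matrix can follow all the pieces only by nearly vanishing along every crease with large $m$.

## 4 Theoretical Analysis

For a model $\mathrm M$, let $\rho_{\mathrm M}(d)$ be the supremum of $\operatorname{vdim}(G)$ over all directed graphs $G$ that $\mathrm M$ represents in $d$ dimensions. Here $\mathrm M=\mathrm{Box}$ means hard boxes.

### 4.1 Simulation by Vectors

**Theorem 1.** *For every $d\ge1$,*

$$\rho_{\mathrm{Box}}(d)\le 6^d+4^d+2d\le2\cdot6^d,\qquad \rho_{\mathrm{OE}}(d)\le(d+2)2^d,\qquad \rho_{\mathrm{POE}}(d)\le2^{d+1}.$$

*Proof Sketch.* Once the order of the two nodes' parameters is known in each dimension, the edge test is the sign of a low-rank matrix. We add these matrices with rank-one exponential weights, chosen so that the correct matrix dominates. See Appendix A.

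The *boxicity* of an undirected graph is the least dimension in which it is an intersection graph of boxes. The proof of Theorem 2 in [4] uses at least one more dimension than the boxicity of the underlying graph. Such embeddings are much easier to simulate.

**Proposition 1.** *If the undirected graph underlying a DAG $G$ has boxicity at most $d-1$, then $\operatorname{vdim}(G)\le2d$.*

The proof is also in Appendix A.

### 4.2 Representational Capacity

**Theorem 2.** *The graph $G_\ell$ is represented by hard boxes in $3\ell+3$ dimensions, by OE in $5\ell+4$ dimensions, and by POE in $12\ell^2+\ell+4$ dimensions.*

*Proof Sketch.* Two nearly equal intervals produce a term $|z_k|$. Two crossing intervals produce a term $a_kb_k$, at second order in a small parameter. Three more dimensions supply $s$ and $t$ and exclude unwanted edges. See Appendix B, which also treats OE and POE.

**Theorem 3.** *For all sufficiently large $\ell$, $\operatorname{vdim}(G_\ell)>e^{\ell/2000}$.*

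*Proof Sketch.* Let $F$ be a matrix of small rank $r$ with the signs of $G_\ell$. By Forster's theorem [8], we may assume that $|F|\le1$ and that $F^2$ has mean $1/r$.

For fixed $(x,y)$, average $F$ or $F^2$ over the level set $s+t+a\cdot b=c$. The long inner product makes these averages extremely close to smooth functions of $c$. Since $F$ changes sign at $c=D(x,y)$, it is tiny there.

Because the rank is small, almost every row is controlled by the rows further along a line. Hence $F$ stays tiny when a piece of the boundary is continued a short way past a crease. On a crease of high multiplicity this gives $\ell$ approximate zeros of the average of $F^2$. Interpolation then shows that the mean of $F^2$ over the *whole* crease is exponentially small.

Finally, we find an exponentially large submatrix with typical diagonal entries, all of whose other entries lie on such creases. Its rank must be exponential. The full proof is in Appendix C.

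Unused dimensions can be filled with constants, so Theorems 1–3 give our main result.

**Corollary 1.** *As $d\to\infty$,*

$$\rho_{\mathrm{Box}}(d)=2^{\Theta(d)},\qquad \rho_{\mathrm{OE}}(d)=2^{\Theta(d)},\qquad 2^{\Omega(\sqrt d)}\le\rho_{\mathrm{POE}}(d)\le2^{d+1}.$$

*All three lower bounds are attained by transitively closed DAGs.*

By Proposition 1 and Theorem 3, the construction of [4] needs $2^{\Omega(\ell)}$ dimensions for $G_\ell$, although $3\ell+3$ suffice. The lower bound also covers the models used in training.

**Corollary 2.** *For any fixed positive intersection and volume temperatures, Gumbel boxes represent $G_\ell$ in $3\ell+3$ dimensions. So does T-BOX.*

*Proof.* Take a hard embedding in which no energy equals $\tau$. The smoothed energies converge to the hard ones as the temperatures tend to zero, so all sufficiently small temperatures give the same graph. Multiplying all endpoints and temperatures by a common positive constant leaves the energies unchanged, so we can rescale to the prescribed temperatures. T-BOX includes the case where all nodes share their temperatures. ∎

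### 4.3 Precision

A saving in dimension is less meaningful if it is paid for with very long numbers. Here each box takes, up to a constant factor, only the number of bits needed to name a node.

**Proposition 2.** *The box embedding in Theorem 2 can be chosen with rational endpoints and $O(\ell^3)=O(\log n)$ bits per box.*

This is verified in Appendix B. In terms of $n$, boxes use $O(\log^{1/3}n)$ dimensions on $G_\ell$, while vectors need $2^{\Omega(\log^{1/3}n)}$ even with unlimited precision.

## 5 Related Work

**Geometric Embeddings.** Boratko et al. [4] proved that boxes represent every DAG and posed the comparison with vectors that we study. Zhang et al. [18] showed that boxes cannot model directed cycles. We know of no earlier proof that vectors need superlinearly many dimensions to simulate boxes or order embeddings.

**Dimension of Vector Embeddings.** Bhattacharjee and Dasgupta [3] related similarity embeddings of directed graphs to sign-rank. Gokhale et al. [9] bound the dimension of vector embeddings of reachability in terms of treewidth and other parameters. Agarwal et al. [2] prove an exponential separation between single-vector and multi-vector retrieval. These works do not treat thresholded volumes.

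**Sign-Rank.** Forster's theorem [8] underlies many exponential lower bounds, including that of Razborov and Sherstov [14]. Two results are closest to ours. Chattopadhyay and Mande [6] prove a bound of $2^{\Omega(m^{1/4})}$ for a decision list of equality tests on $m$ bits. Bun and Juvekar [5] prove a bound of $2^{\Omega(d)}$ for an intersection of two halfspaces in dimension $d$. The latter function takes the minimum of two general bilinear forms, whereas boxes take minima of single coordinates, and we know of no way to represent it with boxes in $O(d)$ dimensions. We use neither result. We have not compared our proof with that of [5] in detail, and claim no priority for ingredients they may share.

**Borrowed Techniques.** Averaging a sign-representation over level sets goes back to Minsky and Papert [13], and is central to Sherstov's work on halfspaces [15]. The operator bound in Lemma 2 is an easy case of the large sieve inequality. Lemma 4 applies the elliptical potential argument from linear bandits [1]. Our final submatrix is an approximate version of the identity submatrix used by Göös et al. [10] to bound the support-rank of Hamming distance. Lemma 1 is a form of the standard trick of making one term dominate, used for equality queries by Hatami et al. [11].

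## 6 Conclusion

For exact reconstruction, the largest possible advantage of hard boxes or order embeddings over vectors is exponential in the dimension. Our example is very large, and we do not claim that it explains the experiments in [4] or extends to approximate reconstruction. We have not determined the base of the exponential, closed the gap for POE, or proved an upper bound for boxes at positive temperature.

## A Simulation Proofs

**Lemma 1.** *For each $\sigma$ in a finite set, let $R_\sigma$ be a real matrix indexed by pairs of nodes, and let $w_\sigma(i,j)=p_\sigma(i)+q_\sigma(j)$ be a score. Suppose that for all $i\ne j$, every $\sigma$ of maximum score has $R_\sigma(i,j)>0$ if $(i,j)$ is an edge and $R_\sigma(i,j)<0$ otherwise. Then $\operatorname{vdim}(G)\le\sum_\sigma\operatorname{rank}R_\sigma$.*

*Proof.* For large $\Lambda$, the matrix $\sum_\sigma e^{\Lambda w_\sigma(i,j)}R_\sigma(i,j)$ has the required signs. Each term is obtained from $R_\sigma$ by scaling rows and columns. ∎

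**Proof of Theorem 1.** For OE and POE, let $\sigma$ range over the subsets of $[d]$, with score $\sum_{k\in\sigma}(\phi(i)_k-\phi(j)_k)$. A maximizer contains every coordinate with a positive difference and none with a negative difference. Take

$$R_\sigma(i,j)=\tau-\sum_{k\in\sigma}(\phi(i)_k-\phi(j)_k)^m,$$

with $m=2$ for OE and $m=1$ for POE. The ranks are at most $d+2$ and $2$, respectively, and Lemma 1 applies.

For boxes, a *type* $\sigma$ specifies, in each dimension, which of the two nodes supplies an upper endpoint and which supplies a lower endpoint. Let $L_{\sigma,k}(i,j)$ be the chosen upper endpoint minus the chosen lower endpoint. Put

$$w_\sigma=-\sum_kL_{\sigma,k},\qquad R_\sigma=\prod_kL_{\sigma,k}-e^{-\tau}\mathrm{Vol}(\mathrm{Box}(j)).$$

Among types, a maximizer has each $L_{\sigma,k}$ equal to the signed overlap $\min(\phi(i)^+_k,\phi(j)^+_k)-\max(\phi(i)^-_k,\phi(j)^-_k)$. Add $2d$ *vetoes*, each with $R\equiv-1$. Their scores are $\Lambda'(\phi(j)_k^--\phi(i)_k^+)$ and $\Lambda'(\phi(i)_k^--\phi(j)_k^+)$ for $k\in[d]$, where $\Lambda'$ is large. There are three cases.

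- If all signed overlaps are positive, only types are maximizers, and $R_\sigma$ has the sign of $P(i\mid j)-e^{-\tau}$.
- If some signed overlap is negative, only vetoes are maximizers, and the pair is a non-edge.
- If the least signed overlap is zero, the pair is a non-edge and every maximizer has $R<0$.

In each dimension, two of the four choices give a factor of rank at most $1$, and the other two give rank at most $2$. The ranks therefore sum to at most $6^d+4^d+2d$. ∎

**Proof of Proposition 1.** Take an intersection representation in $d-1$ dimensions. Enlarge the boxes slightly, so that any two either overlap in their interiors or are disjoint. Then $(i,j)$ is an edge exactly when the boxes overlap and $i$ precedes $j$ in a fixed topological order. This is a conjunction of $2d-1$ inequalities $p_h(i)<q_h(j)$, and every non-edge violates one of them strictly. Apply Lemma 1 with score $0$ and $R\equiv1$, together with the scores $p_h(i)-q_h(j)$ and $R\equiv-1$. ∎

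## B Proof: Regions Can Represent $G_\ell$

We prove Theorem 2 and Proposition 2. Number the nodes $\nu=0,\dots,n-1$. Throughout, $i=(a,s,x)$ is a source and $j=(b,t,y)$ is a sink.

**Boxes.** Every value of $S$ is an integer multiple of $\gamma=1/(\ell MQ)$. Let $0<\varepsilon\le1/(10\ell)$, and put

$$p_0=\frac{4^{-\ell}}{8n},\qquad \alpha_i=\frac{1+\varepsilon^2s}{4n\prod_{k=1}^{2\ell}(1+\varepsilon a_k)}\le\frac1{2n}.$$

Use the following $3\ell+3$ dimensions.

| Dimensions | Source | Sink | Factor in $P(i\mid j)$ |
|---|---|---|---|
| $k\in[\ell]$ | $[\varepsilon^2X_k,\,1+\varepsilon^2X_k]$ | $[\varepsilon^2Y_k,\,1+\varepsilon^2Y_k]$ | $1-\varepsilon^2\lvert z_k\rvert$ |
| $k\in[2\ell]$ | $[-1,\,1+\varepsilon a_k]$ | $[\varepsilon b_k,\,2-\varepsilon b_k]$ | $\dfrac{1+\varepsilon a_k-\varepsilon b_k}{2(1-\varepsilon b_k)}$ |
| one | $[0,1]$ | $[0,\,2-2\varepsilon^2t]$ | $\dfrac1{2(1-\varepsilon^2t)}$ |
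| one | $[\nu/n,\,\nu/n+\alpha_i]$ | $[0,1]$ | $\alpha_i$ |
| one | $[0,1]$ | $[\nu/n,\,\nu/n+p_0]$ | $1$ |

The factor in the second row equals

$$\frac{1+\varepsilon a_k}{2}\left(1+\frac{\varepsilon^2a_kb_k}{(1+\varepsilon a_k)(1-\varepsilon b_k)}\right).$$

Multiplying all the factors gives

$$P(i\mid j)=p_0\big(1+\varepsilon^2S(i,j)+O(\ell\varepsilon^3)\big),$$

with an absolute implied constant. Choose $\varepsilon$ to be a power of two of order $\gamma/\ell$, small enough that the error term is below $\varepsilon^2\gamma/4$ in absolute value. Set $e^{-\tau}=p_0(1+\varepsilon^2\gamma/2)$. Then $\mathrm E_{\mathrm{Box}}(i,j)<\tau$ exactly when $S(i,j)>0$.

Any two sources are disjoint by the fourth row, and any two sinks by the fifth. The fifth row also gives $P(j\mid i)\le p_0<e^{-\tau}$. So there are no other edges.

The endpoints in the first three rows are rationals with $O(\ell^2)$ bits. Those in the last two rows are rationals with $O(\ell^3)$ bits. The total is $O(\ell^3)$ bits per box, which proves Proposition 2.

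**Cones.** Write $(\alpha;\beta)$ for a coordinate in which the source has value $\alpha$ and the sink has value $\beta$. We first arrange that

$$\mathrm E(i,j)=-c\,S(i,j)+p(i)+q(j) \tag{2}$$

for some $c>0$ and some functions $p$ and $q$.

For OE, let $\theta=2^{-\ell}/(\ell N)$, so that $|z_k|\ge\theta$ always. For each $k\in[\ell]$, use the three coordinates $(X_k+\theta;Y_k)$, $(-X_k+\theta;-Y_k)$ and $(X_k;-Y_k)$. They contribute

$$(|z_k|+\theta)^2+(X_k+Y_k)^2=2\theta|z_k|+\theta^2+2X_k^2+2Y_k^2 .$$

For each $k\in[2\ell]$, use $(\sqrt\theta\,(2+a_k);\sqrt\theta\,b_k)$. It contributes $\theta(2+a_k-b_k)^2$, whose only mixed term is $-2\theta a_kb_k$. These $5\ell$ coordinates give (2) with $c=2\theta$.

For POE, a coordinate $(\alpha;\beta)$ contributes $\frac12|\alpha-\beta|+\frac12(\alpha-\beta)$. Use $(X_k;Y_k)$ for each $k\in[\ell]$. Write $a_k=\sum_{h=1}^{6\ell}2^{-h}a_{kh}$ with $a_{kh}=\pm1$, and use $(2^{-h}a_{kh};2^{-h}b_k)$ for each $k\in[2\ell]$ and $h\in[6\ell]$. Since $|a_{kh}-b_k|=1-a_{kh}b_k$, these $12\ell^2+\ell$ coordinates give (2) with $c=\frac12$.

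Four more coordinates finish both constructions. Let $m=2$ for OE and $m=1$ for POE, and let $C>0$ exceed all values of $p$ and $q$. Add the coordinates $((C-p(i))^{1/m};0)$ and $(0;-(C-q(j))^{1/m})$. The energy from source to sink becomes $2C-cS(i,j)$, and we set $\tau=2C$.

In the last two coordinates, give source $\nu$ the values $\Lambda(\nu,-\nu)$ and sink $\nu$ the values $\Lambda(2n+\nu,2n-\nu)$, where $\Lambda^m>\tau$. These contribute zero from a source to a sink, and at least $\Lambda^m$ to every other ordered pair of distinct nodes. ∎

## C Proof: Vectors Need Exponential Dimension

We prove Theorem 3. Let $\ell$ be sufficiently large, and suppose that vectors in $\mathbb R^r$ represent $G_\ell$, where $r=\lfloor e^{\ell/2000}\rfloor$. Put

$$\eta=(3/M)^\ell=3^\ell\,2^{-6\ell^2}.$$

### C.1 Normalization

We use the following result.

**Forster's theorem** [8, Theorem 4.1]. *Let $U\subset\mathbb R^r$ be a finite set of at least $r$ vectors, any $r$ of which are linearly independent. Then there is an invertible matrix $B$ such that*

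$$\frac1{|U|}\sum_{u\in U}\frac{(Bu)(Bu)^{\mathsf T}}{\|Bu\|^2}=\frac1rI .$$

The signs in our representation are strict, so we may perturb the source vectors $u$ into general position. Apply $B$ to them and $B^{-\mathsf T}$ to the sink vectors $v$, and rescale all vectors to unit length. No sign changes. For every sink vector $v$, the mean of $\langle u,v\rangle^2$ over the sources is now $1/r$.

Extend $u(a,s,x)$ and $v(b,t,y)$ to real $s,t\in[0,1)$ and $b\in[-1,1)^{2\ell}$ by rounding down to multiples of $1/Q$. Set both to zero outside these domains, including when $x$ or $y$ is outside $[N]^\ell$. From now on $a,s,x,b,t,y$ are independent and uniform on their domains, unless they are fixed. Put

$$F=\langle u(a,s,x),v(b,t,y)\rangle,\qquad w=s+t+a\cdot b .$$

Then $|F|\le1$ and $\mathbb E F^2=1/r$. Rounding changes $w$ by less than $(2\ell+2)/Q\le\eta$. Hence

$$F\ge0\ \text{ if }\ w=D(x,y)+\eta,\qquad F\le0\ \text{ if }\ w=D(x,y)-\eta. \tag{3}$$

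### C.2 Averages over Level Sets

For a bounded measurable function $\Phi(a,s;b,t)$ that vanishes unless $s,t\in[0,1)$, define

$$\mathcal L[\Phi](c)=\mathbb E_{a,b}\int_{\mathbb R}\Phi(a,s;\,b,\,c-s-a\cdot b)\,ds .$$

For every measurable $I\subseteq\mathbb R$ we have $\int_I\mathcal L[\Phi]=\mathbb E[\Phi\,\mathbf 1_{w\in I}]$.

**Lemma 2.** *Let $\Phi=\langle p(a,s),q(b,t)\rangle$. Here $p$ and $q$ are measurable maps into the unit ball of a Euclidean space, which vanish unless $s\in[0,1)$ and $t\in[0,1)$, respectively. Then there is a smooth real function $g$ such that, everywhere,*

$$|\mathcal L[\Phi]-g|\le\eta\qquad\text{and}\qquad|g^{(j)}|\le3^j\quad(1\le j\le\ell).$$

*Proof.* For $\lambda\neq0$, define an operator $K_\lambda:L^2(A)\to L^2([-1,1))$ by

$$(K_\lambda\alpha)(b)=\mathbb E_{a\in A}\,\alpha(a)e^{\mathrm i\lambda ab},$$

where both spaces carry the uniform probability measure. Clearly $\|K_\lambda\|\le1$. The frequencies $\lambda a$ are equally spaced, so the exponentials are orthogonal on every interval of length $T=\pi M/|\lambda|$. The integral of $|K_\lambda\alpha|^2$ over such an interval is $(T/M)\|\alpha\|^2$. At most $2/T+1$ such intervals cover $[-1,1)$. Therefore

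$$\|K_\lambda\|^2\le\frac{2+T}{2M}=\frac1M+\frac{\pi}{2|\lambda|}\le\frac3{\min(|\lambda|,M)}. \tag{4}$$

Let $f=\mathcal L[\Phi]$. It has compact support. It is continuous because it is an average of uniformly bounded convolutions of $L^2$ functions. Let hats denote Fourier transforms in the last variable, with kernel $e^{\mathrm i\lambda c}$. Extending the inner product bilinearly, we have

$$\hat f(\lambda)=\mathbb E_{a,b}\,e^{\mathrm i\lambda a\cdot b}\langle\hat p(a,\lambda),\hat q(b,\lambda)\rangle .$$

The kernel $e^{\mathrm i\lambda a\cdot b}$ defines the $2\ell$-fold tensor power of $K_\lambda$. Its norm is $\|K_\lambda\|^{2\ell}$, also on vector-valued functions. Hence

$$|\hat f(\lambda)|\le\|K_\lambda\|^{2\ell}\,\omega(\lambda),\qquad \omega(\lambda):=\|\hat p(\cdot,\lambda)\|_{L^2}\,\|\hat q(\cdot,\lambda)\|_{L^2}.$$

Cauchy–Schwarz and Plancherel give $\int\omega\le2\pi$. In particular, Fourier inversion holds at every point. Let

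$$g(c)=\frac1{2\pi}\int_{-M}^M\hat f(\lambda)e^{-\mathrm i\lambda c}\,d\lambda,$$

which is real. By (4), $|f-g|\le(3/M)^\ell=\eta$. For $1\le j\le\ell$,

$$|g^{(j)}|\le\sup_{\lambda\ne0}|\lambda|^j\min(1,3/|\lambda|)^\ell\le3^j.\qquad∎$$

For fixed $x,y\in[N]^\ell$, write $f_{x,y}=\mathcal L[F^2]$.

**Lemma 3.** *For all $x,y\in[N]^\ell$, $f_{x,y}(D(x,y)+\eta)\le8\eta$.*

*Proof.* Let $h=\mathcal L[F]$ and $D=D(x,y)$. By (3) and $|F|\le1$,

$$f_{x,y}(D+\eta)\le h(D+\eta)\le h(D+\eta)-h(D-\eta).$$

By Lemma 2, $h$ is within $\eta$ of a $3$-Lipschitz function. The right side is therefore at most $6\eta+2\eta$. ∎

### C.3 Continuation Past a Crease

Let $\Omega=A^{2\ell}\times[0,1)\times[N]^\ell$, and call its elements *rows*. For $\sigma\in\{\pm1\}^\ell$, define the shift

$$T_\sigma(a,s,x)=(a,\ s+1/N,\ x+\sigma).$$

**Lemma 4.** *There is a measurable set of* good *rows, of probability at least $1-1/(2r)$, such that for every good row $\xi$, every $\sigma$, and every $v$ with $\|v\|\le1$,*

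$$\langle u(\xi),v\rangle^2\le\eta+\sum_{j\ge1}\langle u(T_\sigma^j\xi),v\rangle^2. \tag{5}$$

*Proof.* Fix $\sigma$, and let

$$\Gamma(\xi)=\eta I+\sum_{j\ge1}u(T_\sigma^j\xi)\,u(T_\sigma^j\xi)^{\mathsf T}.$$

Call $\xi$ *bad for $\sigma$* if $u(\xi)^{\mathsf T}\Gamma(\xi)^{-1}u(\xi)>1$. If $\xi$ is not bad, Cauchy–Schwarz gives $\langle u(\xi),v\rangle^2\le v^{\mathsf T}\Gamma(\xi)v$, which implies (5).

Each orbit of $T_\sigma$ meets $\Omega$ in a run of at most $N$ consecutive points. Traverse a run backwards, starting from the matrix $\eta I$ and adding $uu^{\mathsf T}$ at each point. We have

$$\det(\Gamma+uu^{\mathsf T})=\det(\Gamma)\,(1+u^{\mathsf T}\Gamma^{-1}u),$$

so the determinant never decreases, and it more than doubles at each bad point. It starts at $\eta^r$ and ends at most at $(\eta+N)^r$. A run therefore contains at most $r\log_2(1+N/\eta)\le7\ell^2r$ bad points.

A row is last in its run only if $s\ge1-1/N$ or some $x_k+\sigma_k$ lies outside $[N]$. These rows have probability at most $(\ell+1)/N$. The shift preserves the product of counting and Lebesgue measures, so the rows that are bad for $\sigma$ have probability at most $7\ell^2r(\ell+1)/N$.

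Call a row good if it is bad for no $\sigma$. The remaining rows have probability at most $2^\ell\cdot7\ell^2r(\ell+1)/4^\ell$. For large $\ell$ this is at most $1/(2r)$. ∎

Let $\tilde u$ equal $u$ on good rows and zero elsewhere, and let $\tilde F=\langle\tilde u,v\rangle$. Since $|F|\le1$,

$$\mathbb E\tilde F^2\ge\frac1{2r}. \tag{6}$$

**Lemma 5.** *If $x,y\in[N]^\ell$ agree in at least $\ell/4$ coordinates, then $\mathbb E_{a,s,b,t}\,\tilde F^2\le e^{-\ell/500}$.*

*Proof.* Fix such $x$ and $y$, and let $\tilde f=\mathcal L[\tilde F^2]$. Call $\sigma\in\{\pm1\}^\ell$ *compatible* if $\sigma_k(x_k-y_k)\ge0$ for all $k$. There are at least $2^{\ell/4}\ge\ell$ compatible vectors. For each of them, put

$$c_\sigma=\eta+\sum_k\sigma_kz_k\in[-2,2].$$

Two compatible vectors differ only where $x_k=y_k$, and there $z_k=-2^{-k}/(\ell N)$. Any two of the numbers $c_\sigma$ therefore differ by at least $2\cdot2^{-\ell}/(\ell N)\ge16^{-\ell}$.

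*Step 1: $\tilde f$ is tiny at each $c_\sigma$.* For compatible $\sigma$ and $j\ge1$, the number $x_k+j\sigma_k-y_k-2^{-k}$ has sign $\sigma_k$. So whenever $x+j\sigma\in[N]^\ell$,

$$D(x+j\sigma,y)+\eta=c_\sigma+j/N .$$

Apply (5) with $\xi=(a,s,x)$ and the vector $v(b,\,c_\sigma-s-a\cdot b,\,y)$. Integrate over $s\in[0,1)$, and average over $a$ and $b$. Substituting $s'=s+j/N$ in the $j$th term and using Lemma 3, we obtain

$$\tilde f(c_\sigma)\le\eta+\sum_{j\ge1:\ x+j\sigma\in[N]^\ell}f_{x+j\sigma,\,y}(c_\sigma+j/N)\le\eta+8N\eta .$$

*Step 2: $\tilde f$ is small on a long interval.* Since $\tilde F^2=\langle\tilde u\otimes\tilde u,\,v\otimes v\rangle$, Lemma 2 gives a smooth function $g$ within $\eta$ of $\tilde f$. By Step 1, $|g(c_\sigma)|\le10N\eta$.

Interpolate $g$ at $\ell$ of the points $c_\sigma$ by a polynomial of degree less than $\ell$. If $|c|\le\ell/10-2$, then $c$ is within $\ell/10$ of each of these points. Lagrange's formula with remainder gives

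$$|g(c)|\le\frac{3^\ell(\ell/10)^\ell}{\ell!}+\ell\cdot10N\eta\cdot\Big(\frac{\ell}{10}\,16^\ell\Big)^{\ell-1}\le\Big(\frac{3e}{10}\Big)^\ell+2^{-2\ell^2+O(\ell\log\ell)} .$$

Since $3e/10<0.82$, for large $\ell$ we have $\tilde f(c)\le0.82^\ell$ on this interval.

*Step 3: the other levels are rare.* If $|w|>\ell/10-2$, then $|a\cdot b|>\ell/10-4\ge\ell/11$. The $2\ell$ terms $a_kb_k$ are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, this event has probability at most $2e^{-\ell/484}$.

Combining Steps 2 and 3, for large $\ell$,

$$\mathbb E_{a,s,b,t}\,\tilde F^2\le\ell\cdot0.82^\ell+2e^{-\ell/484}\le e^{-\ell/500}.\qquad∎$$

### C.4 A Nearly Diagonal Submatrix

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of $\{0,1\}^\ell$. A greedy choice therefore gives a set $\mathcal C\subseteq\{0,1\}^\ell$ of size $L\ge e^{\ell/8}$ whose pairwise Hamming distances are at least $\ell/4$.

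Draw $x^0,x^1\in[N]^\ell$ and $a,s,b,t$ independently and uniformly. For $\kappa\in\mathcal C$, define

$$x(\kappa)_k=x^{\kappa_k}_k,\qquad y(\kappa)_k=x^{1-\kappa_k}_k .$$

Consider the random $L\times L$ matrix

$$W_{\kappa\kappa'}=\big\langle\tilde u(a,s,x(\kappa)),\ v(b,t,y(\kappa'))\big\rangle .$$

It has rank at most $r$, and its entries lie in $[-1,1]$.

For each $\kappa$, the vectors $x(\kappa)$ and $y(\kappa)$ are independent and uniform. So (6) gives $\mathbb E W_{\kappa\kappa}^2\ge1/(2r)$.

For $\kappa\ne\kappa'$, the vectors $x(\kappa)$ and $y(\kappa')$ agree in every coordinate where $\kappa$ and $\kappa'$ differ. So Lemma 5 gives $\mathbb E W_{\kappa\kappa'}^2\le e^{-\ell/500}$.

The sum of the absolute diagonal entries of a matrix is at most its nuclear norm. For a matrix of rank at most $r$, the nuclear norm is at most $\sqrt r$ times the Frobenius norm. Thus

$$\sum_\kappa W_{\kappa\kappa}^2\le\sum_\kappa|W_{\kappa\kappa}|\le\sqrt r\,\|W\|_{\mathrm F}.$$

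Taking expectations and applying Jensen's inequality,

$$\Big(\frac L{2r}\Big)^2\le r\,\mathbb E\|W\|_{\mathrm F}^2\le r\big(L+L^2e^{-\ell/500}\big)\le2rL^2e^{-\ell/500}.$$

Hence $r\ge\frac12e^{\ell/1500}$. For large $\ell$ this contradicts $r\le e^{\ell/2000}$, and Theorem 3 follows. ∎
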